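# Gluing the Pairs: From Pairwise to Atomic Disentanglement at Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable multimodal disentanglement replaces the $2^M-1$ atoms of an information Venn diagram by unique and shared components for each pair of modalities. These components are defined as groups of atoms, but they are learned with a loss that treats the pairs separately and is never exactly zero. We ask how accurate the pairs must be before one family of atoms explains all of them. For least-squares criteria, we give a polynomial-time algorithm that finds atoms whose total error is $O(\log M)$ times the summed pairwise loss, for every distribution and embedding dimension. We also find the exact threshold: a relative loss of $o(1/M)$ per pair is necessary and sufficient to guarantee vanishing relative error. Both results follow from a new theorem on almost commuting projections. It lowers the known Hilbert–Schmidt stability bound for $M$ almost commuting involutions from $O(M^2\varepsilon)$ to $O(M\log M\,\varepsilon)$, which is optimal up to the logarithm.

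## 1 Introduction

Multimodal representations are easier to interpret when they separate what modalities share from what each contributes alone (Liang et al., 2023; Wang et al., 2025). With $M$ modalities, a complete separation assigns an *atom* $z_A$ to every non-empty subset $A$ of them. RePercENT (Rizou et al., 2026) avoids these exponentially many atoms by learning only a shared component $s_{ij}$ and a unique component $u_{ij}$ for each ordered pair. By definition, $s_{ij}$ collects the atoms containing both $i$ and $j$, and $u_{ij}$ collects those containing $i$ but not $j$.

This interpretation presupposes that the atoms exist. The training objective, however, is an average over pairs, and its guarantees concern one pair at a time. Each modality is split in $M-1$ ways, and no term asks the splits to be compatible. Small pairwise errors might therefore accumulate until no Venn diagram fits the data. This leads to our question:

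*"How accurately must each pair be disentangled for all the pairs to come from one family of atoms?"*

We answer it for least-squares criteria. Each modality spans a subspace of random variables, and a small pairwise loss forces the two orthogonal projections almost to commute. Atoms correspond to projections that commute exactly. To our knowledge, the best bound for making $M$ projections commute is that of Chao et al. (2017), used in Hilbert–Schmidt form by Dogon and Vidick (2026, Lemma 4.1). It moves each projection by $8M$ times the largest commutator, so it would require a relative loss of $o(1/M^2)$ per pair. We show that $o(1/M)$ is enough. Our contributions are the following.

- **Logarithmic cost of gluing:** There are atoms whose total error is $O(\log M)$ times the summed pairwise loss, and the learned components are close to the corresponding groups of atoms.
- **Sharp accuracy threshold:** A relative loss of $x/(M-1)$ per pair gives relative error $O(x\log(e/x))$, and error $x/4$ can be unavoidable.
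- **Stability of many projections:** The total squared distance from $M$ projections to a commuting family is $O(\log M)$ times the sum of their squared commutators, in every dimension.
- **Scalable construction:** The atoms are computed from the joint covariance in polynomial time, without enumerating subsets.

## 2 Problem formulation

Let $\mathcal M=\{1,\dots,M\}$ with $M\ge2$, and let $Z_i\in\mathbb R^{d_i}$ be the embedding of modality $i$. A random vector is *whitened* if it has mean zero and identity covariance. We assume that each $Z_i$ is whitened, and nothing else about the joint law. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, projections are orthogonal, and $C$ is an absolute constant that may change between occurrences.

For whitened vectors $Y$ and $Y'$, define

$$\Delta(Y,Y')=\min_W\mathbb E\|Y-WY'\|^2+\min_W\mathbb E\|Y'-WY\|^2 .$$

This is small when each vector can be read from the other by a linear probe.

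**Definition 2.1. Pairwise decomposition.** A pairwise decomposition consists of a whitened vector $u_{ij}\oplus s_{ij}$ for every $i\ne j$, with $\dim s_{ij}=\dim s_{ji}$. Here $\oplus$ is concatenation, and either block may be empty. The loss of a pair is

$$
\begin{aligned}
\ell_{ij}={}&\mathbb E\|s_{ij}-s_{ji}\|^2\\
&+\|\mathrm{Cov}(u_{ij},Z_j)\|^2+\|\mathrm{Cov}(u_{ji},Z_i)\|^2\\
&+\Delta(Z_i,u_{ij}\oplus s_{ij})+\Delta(Z_j,u_{ji}\oplus s_{ji}),
\end{aligned}
$$

and the total loss is $L=\sum_{i<j}\ell_{ij}$.

The three lines are modelled on the three diagnostics of Rizou et al. (2026). The shared components should agree, a unique component should not predict the partner, and the two components together should represent their modality. The encoders may be nonlinear or random.

**Definition 2.2. Atomic decomposition.** An atomic decomposition is a family of possibly empty vectors $(z_A)_{\varnothing\ne A\subseteq\mathcal M}$ whose concatenation is whitened. Its error on modality $i$ is

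$$\mathrm{err}_i=\Delta\Big(Z_i,\ \bigoplus_{A\ni i}z_A\Big).$$

The two halves of $\Delta$ require that a modality be recoverable from its atoms, and that its atoms be recoverable from that modality alone. Jointly Gaussian atoms are mutually independent, as in the synthetic benchmark of RePercENT.

**Problem Statement.** Given embeddings that admit a pairwise decomposition with losses $\ell_{ij}$, construct an atomic decomposition and bound its errors in terms of these losses:

$$\{(u_{ij},s_{ij})\}_{i\ne j}\ \longmapsto\ \{z_A\}_{\varnothing\ne A\subseteq\mathcal M}.$$

## 3 From pairwise components to atoms

We first describe the algorithm and then state its guarantees.

### 3.1 Algorithm overview

Let $\mathcal H\subseteq L^2$ be the span of the coordinates of all the $Z_i$, and let $d=\dim\mathcal H$. Write $P_i$ for the projection onto the span of the coordinates of $Z_i$. These projections are determined by the joint covariance, and they are the only input to the algorithm.

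**Labelled frames.** A labelled frame on a space $\mathcal K$ is a finite list of pairs $(\phi_\omega,A_\omega)$ with $\phi_\omega\in\mathcal K$, $A_\omega\subseteq\mathcal M$ and

$$\sum_\omega\phi_\omega\phi_\omega^*=I_{\mathcal K}.$$

Zero vectors are allowed. The frame is *reduced* if vectors with the same label are orthogonal. We treat it as a redundant list of candidate atom coordinates.

**Splitting.** Start from an orthonormal basis of $\mathcal H$ with empty labels. For $j=M,M-1,\dots,1$, replace every $(\phi,A)$ by

$$(P_j\phi,\ A\cup\{j\})\qquad\text{and}\qquad((I-P_j)\phi,\ A).$$

After each round, prune the frame to at most $(M+1)d^2$ vectors. At the end, make it reduced. The proof of Lemma 1 describes both operations.

**Rounding.** Start with $\mathcal K=\mathcal H$. While the frame is non-empty, remove a uniformly random member $(\phi,A)$ and put $p=\|\phi\|^2\in[0,1]$.

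- With probability $p$, *accept* it. Output $\xi=\phi/\sqrt p$ with label $A$, replace $\mathcal K$ by $\mathcal K\cap\xi^\perp$, and project the remaining vectors onto this space.
- Otherwise *reject* it, and multiply the remaining vectors by $(I-\phi\phi^*)^{-1/2}$.

In both cases the remaining vectors form a frame on $\mathcal K$. When none remain, $\mathcal K=\{0\}$, so the output is a labelled orthonormal basis of $\mathcal H$.

Let $z_A$ consist of the output vectors with label $A$, and let $Q_i$ project onto the span of those whose label contains $i$. The $Q_i$ commute, and at most $d$ atoms are non-empty. The atoms are linear in the embeddings, so they are independent when the embeddings are jointly Gaussian. The algorithm uses polynomially many arithmetic operations and eigendecompositions.

### 3.2 Approximation guarantees

Our main estimate holds for arbitrary projections.

**Theorem 1.** *Stability of many projections:* Let $P_1,\dots,P_M$ be projections of ranks $d_1,\dots,d_M$ on a finite-dimensional real or complex Hilbert space, and put $\sigma_i=\sum_{j<i}\|[P_i,P_j]\|^2$. The algorithm returns commuting projections $Q_i$ on the same space with the following properties.

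(a) The total error satisfies
$$\mathbb E\sum_i\|P_i-Q_i\|^2\le40\ln(eM)\sum_{i<j}\|[P_i,P_j]\|^2 .$$

(b) For every $i$ and every $\tau\ge1$,
$$\mathbb E\|P_i-Q_i\|^2\le40\tau\sigma_i+8e^{-\tau}d_i .$$

(c) For every $\tau\ge1$, with probability at least $1/2$,
$$\|P_i-Q_i\|^2\le C\big(\tau\sigma_i+e^{-\tau}d_i+\tau^2\ln M\big)\quad\text{for all }i.$$

*Proof.* See Appendix C.1.

Applied to embeddings, this answers our question.

**Theorem 2.** *Atoms from pairwise losses:* For every pairwise decomposition, the atoms returned by the algorithm satisfy the following.

(a) $\mathbb E\sum_i\mathrm{err}_i\le320\ln(eM)\,L$.

(b) Suppose that all $d_i=D$ and all $\ell_{ij}/D\le x/(M-1)$, where $0<x\le1$. Then, for every $i$,
$$\mathbb E\,\mathrm{err}_i/D\le Cx\ln(e/x).$$
If also $D\ge x^{-1}\ln(e/x)\ln M$, then $\max_i\mathrm{err}_i/D\le Cx\ln(e/x)$ with probability at least $1/2$.

(c) For every outcome and all $i\ne j$, both
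$$\Delta\Big(s_{ij},\bigoplus_{A\ni i,j}z_A\Big)^{1/2}\qquad\text{and}\qquad\Delta\Big(u_{ij},\bigoplus_{A\ni i,\ A\not\ni j}z_A\Big)^{1/2}$$
are at most $3\sqrt{\ell_{ij}}+\sqrt{\mathrm{err}_i}+\sqrt{\mathrm{err}_j}$.

*Proof.* See Appendix C.2.

Part (c) recovers the original definition of the pairwise components as groups of atoms, without assuming that atoms exist.

**Consequences for matrix stability.** Write $\|X\|_2=\|X\|/\sqrt d$ for the normalized Hilbert–Schmidt norm. Chapman et al. (2026) measure the stability of a group presentation by average squared errors in this norm. Substituting $P_i=(I+R_i)/2$ into Theorem 1(a) gives the following bound for the generators of $\mathbb Z_2^M$.

**Corollary 1.** Let $R_1,\dots,R_M$ be Hermitian unitaries for which $\|[R_i,R_j]\|_2^2$ has average at most $\varepsilon$ over $i<j$. Then there are commuting Hermitian unitaries $R_i'$ of the same size with

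$$\frac1M\sum_i\|R_i-R_i'\|_2^2\le5(M-1)\ln(eM)\,\varepsilon .$$

The bound of Chao et al. gives $O(M^2\varepsilon)$, even when every pair is controlled.

Theorem 1(c) also improves the worst index. If $\|[P_i,P_j]\|_2\le\delta$ for all pairs, it gives $\max_i\|P_i-Q_i\|_2\to0$ whenever $\delta=o(M^{-1/2})$ and $d/\ln M\to\infty$. The earlier bound needs $\delta=o(1/M)$.

## 4 Worst-case instances

Two examples show the limits of these guarantees. Both are proved in Appendix C.3.

**The accuracy threshold.** In the first example, every pair of modalities is joined by its own weakly correlated feature.

**Proposition 1.** For every $M\ge2$ and $0<x\le1$, there are jointly Gaussian embeddings of dimension $D=M-1$, and a pairwise decomposition with all $\ell_{ij}/D=x/(M-1)$, such that every atomic decomposition satisfies

$$\sum_i\mathrm{err}_i\ \ge\ \frac L2=\frac x4MD\ \ge\ \frac12\sum_{i<j}\|[P_i,P_j]\|^2 .$$

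Thus Theorem 1(a), Theorem 2(a) and Corollary 1 are optimal up to the logarithm. Combined with Theorem 2(b), the example locates the threshold with no logarithmic gap. A bound $\ell_{ij}/D\le\varepsilon_M$ guarantees vanishing average relative error **if and only if $M\varepsilon_M\to0$**.

**The worst index.** The second example has one more projection than there are dimensions.

**Proposition 2.** For $M\ge3$, there are rank-one projections on $\mathbb R^{M-1}$ with $\|[P_i,P_j]\|^2\le2/(M-1)^2$ such that every commuting family of projections on that space has $\max_i\|P_i-Q_i\|^2\ge1/4$.

Taking $\tau=\ln M$ shows that the last term of Theorem 1(c) cannot be dropped. It also shows that the earlier bound has the right order among purely multiplicative bounds on the worst index.

## 5 Limitations and future directions

We do not know whether the factor $\ln(eM)$ in Theorem 1(a) can be replaced by a constant. It arises only in the rounding phase. We have not optimized the constants or the running time, and we report no experiments.

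Our criteria involve second moments, and we do not claim that the contrastive training objective of RePercENT controls them. For non-Gaussian data the atoms are uncorrelated but need not be independent. For example, two independent uniform signs and their product have zero pairwise loss, although they are jointly dependent.

## 6 Conclusion

Under least-squares criteria, accurate pairwise components certify a full atomic decomposition, and that decomposition can be computed efficiently. Its error exceeds the summed pairwise loss by at most a logarithmic factor. To keep this guarantee as modalities are added, the relative loss per pair must shrink like $1/M$.

## A Supplementary Related Work

Orthogonal factors shared by subsets of views are an established statistical model (Gaynanova and Li, 2019; Kim and Jung, 2026). That literature fits or tests the model. We bound the distance to it using pairwise quantities alone.

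The closest mathematical result is Theorem 3.2 of Chao et al. (2017). It states that if $M$ projections have commutators of operator norm at most $\delta\le1/(32M)$, then each is within $8M\delta$ of a commuting family. They show that the linear factor is necessary in that norm. Chapman et al. (2026) study how Hilbert–Schmidt stability of $\mathbb Z_2^M$ depends on $M$, and obtain much better rates from different presentations with additional generators. Our new contribution is the upper bound for the original generators. For general matrices rather than projections, see Bansil and Kachkovskiy (2026).

Our proof borrows three ideas.

- Hastings (2009) measures many almost commuting operators approximately by a positive operator valued measure. A labelled frame is such a measure.
- The estimate on successive projections in Lemma 1 is a form of the quantum union bound (Sen, 2012; Gao, 2015). We apply it in the space of matrices.
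- The accept and reject updates are the classical conditioning rules for determinantal measures (Lyons, 2003; Hough et al., 2006). Damle et al. (2015) similarly obtain localized bases by selecting and orthogonalizing columns of a projection.

Earlier orthogonalization theorems (Kempe and Vidick, 2011; de la Salle, 2022) are informative when the whole label is nearly determined. Here each of its $M$ bits is nearly determined, but the whole label may be very uncertain. Lemma 2 handles this case by controlling each bit separately.

## B Frame Background

For a labelled frame, write $a_{\omega i}=\mathbf 1[i\in A_\omega]$ and $p_\omega=\|\phi_\omega\|^2$. Define

$$B_i=\sum_\omega a_{\omega i}\phi_\omega\phi_\omega^*,\qquad \eta_i=\operatorname{tr}(B_i-B_i^2),\qquad \nu=\frac12\sum_\omega p_\omega(1-p_\omega).$$

We have $0\preceq B_i\preceq I$. For Hermitian $T$, expanding the square gives

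$$c_i(T):=\sum_\omega\|(T-a_{\omega i})\phi_\omega\|^2=\operatorname{tr}T^2-2\operatorname{tr}TB_i+\operatorname{tr}B_i=\|T-B_i\|^2+\eta_i.\tag{1}$$

In particular, $c_i(B_i)=\eta_i$.

Since $p_\omega=\sum_{\omega'}|\langle\phi_\omega,\phi_{\omega'}\rangle|^2$, the quantity $\nu$ is the sum of $|\langle\phi_\omega,\phi_{\omega'}\rangle|^2$ over unordered pairs of distinct indices. The quantity $\eta_i=\operatorname{tr}B_i(I-B_i)$ is the same sum restricted to pairs with $a_{\omega i}\ne a_{\omega'i}$. Hence

$$\eta_i\le\min\{\nu,\operatorname{tr}B_i\},\qquad\text{and}\qquad \nu\le\sum_i\eta_i\ \text{ if the frame is reduced.}\tag{2}$$

## C Proofs

We first prove one lemma for each phase of the algorithm.

**Lemma 1.** Splitting produces a reduced frame with at most $(M+1)d^2$ vectors such that, for every $i$,

$$\operatorname{tr}B_i=d_i,\qquad \eta_i\le c_i(P_i)\le4\sigma_i .$$

*Proof.* Define $\mathcal E_j(X)=P_jXP_j+(I-P_j)X(I-P_j)$. This is an orthogonal projection on the real Hilbert space of Hermitian matrices. It preserves the trace and the identity, and $\|X-\mathcal E_jX\|=\|[X,P_j]\|$.

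Round $j$ preserves the frame property, sets $B_j=P_j$, and replaces $B_i$ by $\mathcal E_j(B_i)$ for $i>j$.

For pruning, observe that $(I,B_1,\dots,B_M)$ is the sum of the tuples

$$(\phi_\omega\phi_\omega^*,\ a_{\omega1}\phi_\omega\phi_\omega^*,\ \dots,\ a_{\omega M}\phi_\omega\phi_\omega^*),$$

which lie in a real space of dimension at most $(M+1)d^2$. While there are more tuples than this, move their weights along a linear dependence until one weight reaches zero, and delete that vector. Absorb the square roots of the other weights into their vectors. This is Carathéodory's procedure, and it preserves the sum.

To make the frame reduced, replace the vectors of each label by the eigenvectors of the sum of their outer products, each scaled by the square root of its non-zero eigenvalue. This also preserves $(I,B_1,\dots,B_M)$ and adds no vectors. At the end,

$$B_i=\mathcal E_1\cdots\mathcal E_{i-1}(P_i),$$

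so $\operatorname{tr}B_i=d_i$.

Fix $i$. Let $E_1,\dots,E_{i-1}$ be these maps in the order in which they are applied, and write $E_k^\perp=\mathrm{id}-E_k$. Put $y_k=P_i-E_k\cdots E_1P_i$, with $y_0=0$. Then $y_k=E_k^\perp P_i+E_ky_{k-1}$, and the two terms are orthogonal. Therefore

$$\|y_k\|^2=\|E_k^\perp P_i\|^2+\|y_{k-1}\|^2-\|E_k^\perp y_{k-1}\|^2 .$$

Summing over $k$ gives $\sum_k\|E_k^\perp y_{k-1}\|^2\le\sum_k\|E_k^\perp P_i\|^2=\sigma_i$. By Cauchy–Schwarz,

$$\langle P_i,P_i-B_i\rangle=\sum_k\langle P_i,y_k-y_{k-1}\rangle=\sum_k\big\langle E_k^\perp P_i,\ E_k^\perp P_i-E_k^\perp y_{k-1}\big\rangle\le2\sigma_i .$$

By (1), $\eta_i\le c_i(P_i)=2\langle P_i,P_i-B_i\rangle\le4\sigma_i$. ∎

For the rounding phase, fix $i$ and omit it from the notation. Let $T$ be the compression of $P_i$ to the current space $\mathcal K$, and let $c=c_i(T)$. When a vector $\xi$ whose label has $i$-th bit $a$ is accepted, we record the *charge*

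$$(\langle\xi,T\xi\rangle-a)^2+2\|(I-\xi\xi^*)T\xi\|^2 .$$

A rejection has charge zero. The vectors accepted after $\xi$ form an orthonormal basis of $\mathcal K\cap\xi^\perp$. Writing $P_i-Q_i$ in the output basis therefore shows that **the charges sum to $\|P_i-Q_i\|^2$**.

**Lemma 2.** Suppose that $m\ge1$ vectors remain. Condition on the past, let $\kappa$ be the expected charge of the next step, and mark the values after that step by primes. Then

$$\mathbb E\operatorname{tr}B'=\Big(1-\frac1m\Big)\operatorname{tr}B,\qquad \mathbb E\nu'\le\Big(1-\frac1m\Big)\nu,\tag{3}$$

$$\mathbb E\eta'\le\eta,\qquad \mathbb Ec'\le c-\frac\kappa2+\frac{4\eta}m.\tag{4}$$

*Proof.* Write $\mathbb E_\omega$ for the expectation given that $\omega$ is removed. Put $p=p_\omega$ and $r=\sqrt{1-p}$. If $p=0$, none of the quantities changes. Otherwise let $\xi=\phi_\omega/\sqrt p$.

Take $\omega'\ne\omega$ and let $t=|\langle\xi,\phi_{\omega'}\rangle|^2$. Acceptance lowers $p_{\omega'}$ by $t$, and rejection raises it by $tp/(1-p)$. If $p=1$, then $t=0$. In all cases $p_{\omega'}$ is unchanged in expectation. Each index remains with probability $1-1/m$. Since $\operatorname{tr}B$ is linear in the squared norms and $\nu$ is concave in them, (3) follows.

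Flipping bit $i$ in every label and replacing $T$ by $I-T$ replaces $B$ by $I-B$. This operation commutes with the step and preserves $c$, $\eta$ and the charge. For the given $\omega$, we may therefore assume that $a_{\omega i}=0$. In blocks with respect to $\xi$ and $\xi^\perp$, write

$$B=\begin{pmatrix}\beta&b^*\\ b&B_0\end{pmatrix},\qquad T=\begin{pmatrix}\gamma&g^*\\ g&T_0\end{pmatrix}.$$

With probability $p$ we obtain $(B',T')=(B_0,T_0)$. With probability $r^2$ we obtain

$$B'=\begin{pmatrix}\beta/r^2&b^*/r\\ b/r&B_0\end{pmatrix},\qquad T'=T.\tag{5}$$

If $p=1$, then $\beta=0$ and $b=0$, and we read $\beta^2/r^2$ below as zero. The expected charge is $\kappa_\omega=p(\gamma^2+2\|g\|^2)$. Direct computation gives

$$
\begin{aligned}
\mathbb E_\omega\operatorname{tr}B'&=\operatorname{tr}B,\\
\mathbb E_\omega\operatorname{tr}B'^2&=\operatorname{tr}B_0^2+2\|b\|^2+\beta^2/r^2\ \ge\ \operatorname{tr}B^2,\\
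\mathbb E_\omega\operatorname{tr}T'^2&=\operatorname{tr}T^2-\kappa_\omega,\\
\mathbb E_\omega\operatorname{tr}T'B'&=\operatorname{tr}TB-2(1-r)\operatorname{Re}\langle g,b\rangle .
\end{aligned}
$$

The first two lines give $\mathbb E_\omega\eta'\le\eta$. Using (1), together with $1-r\le p$ and $4\|g\|\|b\|\le\|g\|^2+4\|b\|^2$, we also get

$$\mathbb E_\omega c'=c-\kappa_\omega+4(1-r)\operatorname{Re}\langle g,b\rangle\le c-\frac{\kappa_\omega}2+4p\|b\|^2 .$$

Finally, $p\|b\|^2\le\|(B-a_{\omega i})\phi_\omega\|^2$. The right side is invariant under the flip, and by (1) its sum over $\omega$ is $\eta$. Averaging over $\omega$ proves (4). ∎

### C.1 Proof of Theorem 1

Let the frame from Lemma 1 have $n$ vectors. A superscript $(m)$ denotes a value when $m$ vectors remain.

**Parts (a) and (b).** Sum the second inequality of (4) over all steps. Since $c^{(0)}=0$,

$$\mathbb E\|P_i-Q_i\|^2\le2c_i^{(n)}+8\sum_{m=1}^n\frac{\mathbb E\eta_i^{(m)}}m .$$

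Put $K_i=\min\{\nu^{(n)},d_i\}$. By (2), (3), (4) and Lemma 1,

$$\mathbb E\eta_i^{(m)}\le\min\Big\{4\sigma_i,\ \frac mnK_i\Big\}.$$

The function $t\mapsto\min\{4\sigma_i/t,K_i\}$ is non-increasing. Comparing with its integral and splitting at $t=e^{-\tau}$ gives, for any $\tau\ge0$,

$$\sum_{m=1}^n\frac{\mathbb E\eta_i^{(m)}}m\le\int_0^1\min\Big\{\frac{4\sigma_i}t,K_i\Big\}\,dt\le4\tau\sigma_i+e^{-\tau}K_i .$$

Hence

$$\mathbb E\|P_i-Q_i\|^2\le(8+32\tau)\sigma_i+8e^{-\tau}K_i.\tag{6}$$

Using $K_i\le d_i$ proves (b).

For (a), let $\sigma=\sum_i\sigma_i$. The initial frame is reduced, so (2) and Lemma 1 give $K_i\le\nu^{(n)}\le4\sigma$. Taking $\tau=\ln M$ in (6) and summing over $i$ gives the bound $(40+32\ln M)\sigma$.

**Part (c).** Fix $i$, omit it from the notation, and let $X$ be the charge accumulated so far. We first bound the increments of $X$, $c$, $\eta$ and $\operatorname{tr}B$. Each is bounded by an absolute constant, because a step changes or deletes one row and one column of the contractions $B$ and $T$.

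In the notation of Lemma 2, with $a_{\omega i}=0$, put $\zeta=\gamma^2+2\|g\|^2+\beta$. We have $\|b\|^2\le\beta$ because $B^2\preceq B$. On acceptance, each of the four increments is therefore at most $C\zeta$ in absolute value. On rejection, each is at most $Cp\zeta/r^2$. This follows from (5), using $\beta/r^2\le1$ and $1/r-1\le1/r^2-1=p/r^2$. Thus each expected absolute increment given $\omega$ is at most $Cp\zeta=C(\kappa_\omega+p\beta)$.

If $a_{\omega i}=1$, the same holds after flipping, except that $\operatorname{tr}B$ drops by an additional $1$ on acceptance. The terms $p\beta$ sum over $\omega$ to

$$\operatorname{tr}B(I-B)+\operatorname{tr}(I-B)B=2\eta .$$

Averaging over $\omega$, the expected absolute increments of $X$, $c$ and $\eta$ are at most $C(\kappa+\eta/m)$. That of $\operatorname{tr}B$ is at most $C(\kappa+\eta/m)+\operatorname{tr}B/m$.

Define the weights

$$h_m=\sum_{ne^{-2\tau}<k\le m}\frac1k\ \le\ 1+2\tau,\qquad \theta_m=\min\Big\{1,\ e^{-\tau}\sqrt{n/m}\Big\},\qquad\theta_0=\theta_1,$$

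and the potential

$$\Psi_m=X^{(m)}+4c^{(m)}+36\big(h_m\eta^{(m)}+\theta_m\operatorname{tr}B^{(m)}\big).$$

The weights satisfy $\theta_{m-1}\le\sqrt2\,\theta_m$ and $\theta_{m-1}(1-1/m)\le\theta_m(1-1/(2m))$. Conditionally on the past, Lemma 2 gives

$$\mathbb E[\Psi_{m-1}-\Psi_m]\le-\kappa+\frac{16\eta}m-\frac{36\eta}m\mathbf 1[m>ne^{-2\tau}]-\frac{18\theta_m\operatorname{tr}B}m .$$

When the indicator vanishes, $\theta_m=1$ and $\operatorname{tr}B\ge\eta$. In both cases the right side is at most $-G$, where

$$G=\kappa+\frac{\eta+\theta_m\operatorname{tr}B}m .$$

Up to a term determined by the past, $\Psi_{m-1}-\Psi_m$ equals

$$Y=(X'-X)+4(c'-c)+36h_{m-1}(\eta'-\eta)+36\theta_{m-1}(\operatorname{tr}B'-\operatorname{tr}B).$$

The increment bounds give $|Y|\le C_0\tau$ and $\mathbb E|Y|\le C_0\tau G$ for an absolute constant $C_0\ge1$. Put $\lambda=(C_0\tau)^{-2}$, so that $|\lambda Y|\le1$ and $\lambda\,\mathbb EY^2\le G$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

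$$\mathbb E\,e^{\lambda(\Psi_{m-1}-\Psi_m)}\le\exp\big(-\lambda G+\lambda^2\,\mathbb EY^2\big)\le1 .$$

Thus $e^{\lambda\Psi}$ is a supermartingale along the rounding. By Markov's inequality, $\Psi_0\le\Psi_n+\lambda^{-1}\ln(2M)$ except with probability at most $1/(2M)$.

We have $\Psi_0=\|P_i-Q_i\|^2$, and Lemma 1 gives $\Psi_n\le C(\tau\sigma_i+e^{-\tau}d_i)$. A union bound over $i$ proves (c). ∎

### C.2 Proof of Theorem 2

Work in the span of the coordinates of all embeddings and components, extending $P_i$ and $Q_i$ by zero. For a whitened vector $Y$, let $P_Y$ project onto the span of its coordinates. These coordinates are orthonormal, so

$$\Delta(Y,Y')=\operatorname{tr}P_Y(I-P_{Y'})+\operatorname{tr}P_{Y'}(I-P_Y)=\|P_Y-P_{Y'}\|^2 .$$

In particular, $\mathrm{err}_i=\|P_i-Q_i\|^2$.

Let $U_{ij}$ and $S_{ij}$ be the projections associated with $u_{ij}$ and $s_{ij}$. Put $N_{ij}=P_i-U_{ij}-S_{ij}$, so that $\|N_{ij}\|^2=\Delta(Z_i,u_{ij}\oplus s_{ij})$. Then

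$$P_jP_i-S_{ij}=P_j(N_{ij}+U_{ij})-(I-P_j)S_{ij},$$

and the two terms have orthogonal ranges.

The first term has norm at most $\|N_{ij}\|+\|\mathrm{Cov}(u_{ij},Z_j)\|$. For the second, apply $I-P_j$ to the coordinates of $s_{ij}=(s_{ij}-s_{ji})+s_{ji}$. Since $(I-P_j)S_{ji}=-N_{ji}S_{ji}$, this gives

$$\|(I-P_j)S_{ij}\|\le\big(\mathbb E\|s_{ij}-s_{ji}\|^2\big)^{1/2}+\|N_{ji}\| .$$

Consequently,

$$\|P_jP_i-S_{ij}\|^2\le2\ell_{ij}.\tag{7}$$

Subtracting from $P_jP_i-S_{ij}$ its adjoint shows that $\|[P_i,P_j]\|^2\le8\ell_{ij}$.

Part (a) now follows from Theorem 1(a). In part (b) we have $\sigma_i\le8xD$, and both claims follow from Theorem 1(b) and (c) with $\tau=\ln(e/x)$.

For part (c), the two groups of atoms have projections $Q_jQ_i$ and $(I-Q_j)Q_i$. These are within $\sqrt{\mathrm{err}_i}+\sqrt{\mathrm{err}_j}$ of $P_jP_i$ and $(I-P_j)P_i$, respectively. The shared component is then handled by (7). For the unique component,

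$$\|U_{ij}-(I-P_j)P_i\|=\|(P_jP_i-S_{ij})-N_{ij}\|\le(\sqrt2+1)\sqrt{\ell_{ij}}\le3\sqrt{\ell_{ij}}.\qquad∎$$

### C.3 Proofs of Propositions 1 and 2

**Proposition 1.** Put $\rho=\sqrt{x/2}$. Independently for each $i<j$, draw standard Gaussians $(g_{ij},g_{ji})$ with correlation $\rho$, and let $Z_i=(g_{ij})_{j\ne i}$. Take $u_{ij}=Z_i$ and $s_{ij}$ empty. Then

$$\ell_{ij}=2\rho^2=x,\qquad\|[P_i,P_j]\|^2=2\rho^2(1-\rho^2)\le\ell_{ij}.$$

The planes $V_{ij}=\operatorname{span}(g_{ij},g_{ji})$ are mutually orthogonal and invariant under every $P_k$. For $a,a'\in\{0,1\}$, the restrictions of $(P_i-a)^2$ and $(P_j-a')^2$ to $V_{ij}$ project onto two lines whose cosine has absolute value $\rho$ or $\sqrt{1-\rho^2}$. Since $\rho^2\le1/2$, their sum has least eigenvalue at least $1-\sqrt{1-\rho^2}\ge\rho^2/2$.

Let $Q_i$ be any commuting projections, possibly on a larger space. Choose a common orthonormal eigenbasis $(w)$, with $Q_iw=a_{wi}w$, and let $w_{ij}$ be the component of $w$ in $V_{ij}$. Since $\sum_w\|w_{ij}\|^2=2$,

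$$\sum_i\|P_i-Q_i\|^2=\sum_w\sum_i\|(P_i-a_{wi})w\|^2\ge\frac{\rho^2}2\sum_{i<j}\sum_w\|w_{ij}\|^2=\binom M2\rho^2=\frac L2 .\qquad∎$$

**Proposition 2.** Let the $P_i$ project onto the $M$ unit vertices of a regular simplex centred at the origin of $\mathbb R^{M-1}$. Their inner products are $-1/(M-1)$. This gives the commutator bound, and also $\|P_i-P_j\|^2\ge3/2$ for $i\ne j$.

Suppose that $\|P_i-Q_i\|<1/2$ for all $i$. Each $Q_i$ then has rank one, because $\|P_i-Q_i\|^2\ge|\operatorname{rank}P_i-\operatorname{rank}Q_i|$. The $Q_i$ are distinct by the triangle inequality. Distinct commuting rank-one projections are mutually orthogonal, and $M$ of them cannot fit in $\mathbb R^{M-1}$. ∎
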